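\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vv}[1]{\mathbf{#1}}

\begin{document}
\title{Feedforward and Recurrent Neural Networks:\\ Exact Newton Update at the Cost of Backward Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a mini-batch of size $r$ and $t$ time steps, the gradient of a weight matrix has rank at most $\rho=rt$ and is found by one backward propagation. We ask whether the Newton update, defined by the full and exact Hessian, can be found as cheaply. We show that for wide networks it can. At generic parameters the weight matrices can be eliminated from any linear system with the Hessian. For $l$ levels of width $m$ this gives a direct solver with $O(l(m^2\rho+m\rho^4+\rho^6))$ operations, which is a constant times the cost of the gradient when $\rho^3\le m$. Earlier exact methods for deep networks are at least cubic in $m$. The solver multiplies each weight matrix by $O(\rho)$ vectors. In contrast, we prove that solving with one diagonal block of the Hessian, or with the damped Hessian, can require $m-3$ such products even for a single sample.
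\end{abstract}

\section{Introduction}

A neural network is trained by adjusting its parameters $\theta$ so as to reduce a loss $\mathcal E$ on a mini-batch of data. First order methods use the gradient $G$ of the loss. Newton's method also uses the Hessian $H$, and its update $\Delta$ is a solution of
\begin{equation}
H\Delta=R \label{newton}
\end{equation}
with $R=-G$. The Hessian of a wide network is singular, so we allow \eqref{newton} to have many solutions or none. Throughout, $l$ is the number of levels, $m$ bounds the number of inputs and the number of neurons on each level, $r$ is the size of the mini-batch and $t$ is the number of time steps. We write $\rho=rt$. The gradient then costs $O(lm^2\rho)$ operations.

Naumov \cite{Naumov} studied the derivatives of feedforward (FNN) and recurrent (RNN) networks in matrix form. He showed that the gradient update of a weight matrix has rank at most $\rho$, and described the Hessian with respect to one weight matrix by Kronecker products with dense $m\times m$ factors. Bakker, Henry and Hodas \cite{Bakker} added the blocks that couple different levels. Practical methods often discard those blocks to make the system easier to solve \cite{Botev,KFAC}. We ask whether the factorization of the gradient can instead be used to solve the whole system.

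Two kinds of exact method are known for deep networks. The first applies a Krylov method to the Hessian-vector product of Pearlmutter \cite{Martens,Pearlmutter}. One product costs $O(lm^2\rho)$ and $H$ has rank $O(lm\rho)$, which gives the bound $O(l^2m^3\rho^2)$. The second eliminates one level at a time, as in optimal control \cite{Dunn,Rahimi,Srinivasan}. The recent algorithm of Rahimi \cite{Rahimi} allows arbitrary layers and damping. It is linear in the depth but cubic in the number of parameters per level, so it costs $O(lm^6)$ here when $\rho\le m$. Restricting it to the $O(m\rho)$ relevant directions on each level would still leave $O(lm^3\rho^3)$. Rahimi remarks that there seems to be no analogue of Pearlmutter's method for the inverse.

Faster methods are known under restrictions. The inverse mode of automatic differentiation requires a chain of invertible steps \cite{Naumann,PS}. With one hidden level, the Hessian is block diagonal plus low rank, as used by Riedl, Spiliopoulos and Sirignano \cite{Riedl}. Finally, one may replace $H$ by the Gauss--Newton matrix \cite{Brand,Buffelli,Ren}.

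We count exact arithmetic operations, comparisons, and evaluations of the activation function and its first two derivatives. We write $A^+$ for the pseudo-inverse, which for a $p\times q$ matrix costs $O(pq\min(p,q))$ operations. The matrix $\Pi_A=I-A^+A$ is the orthogonal projector onto $\ker A$, the symbol $\circ$ is the component-wise product, and $\vv e$ is a vector of ones.

\section{Contributions}

Let $\Theta$ hold the parameters of one level. Propagation produces four matrices with $\rho$ columns: the inputs $X$, the errors $V$, and their images $Y$ and $P$. They satisfy
\begin{equation}
Y=\Theta X,\qquad P=\Theta^TV,\qquad \partial\mathcal E/\partial\Theta=VX^T. \label{sig}
\end{equation}

First, we show that at generic parameters \eqref{newton} is equivalent to a system in which no weight matrix appears. In this system the neurons interact only through two $\rho\times\rho$ matrices per level. As a result, for FNNs and RNNs and every $R$, we solve \eqref{newton} in
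\begin{equation}
O\big(l\,(m^2\rho+m\rho^4+\rho^6)\big) \label{cost}
\end{equation}
operations (Theorems \ref{fnn} and \ref{rnn}). For fixed $\rho$ and levels of equal width this is linear in the number of parameters, and hence optimal. No assumption is made on the data. Theorem \ref{general} extends the method to networks with gates, normalization and attention.

Next, we show that for analytic activations and ReLU a Newton update exists at almost every $\theta$. When the gradient attains its rank bound, the update $-H^+G$ of least norm can be computed after backward propagation without reading the weights again.

Finally, we show that the two usual modifications of Newton's method destroy this structure (Theorem \ref{lower}). Measured in products with the weights, a diagonal block of $H$ is harder to solve with than $H$ itself, and so is $H+\lambda I$. The same theorem shows that the restriction to generic parameters cannot be removed.

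\section{Feedforward Neural Network (FNN)}

In this section $\rho=r$, and each column of a signal matrix corresponds to one sample.

\subsection{Forward Propagation}

Let $Z^{(0)}$ contain the inputs and $Z^*$ the targets, and let $\Theta^{(k)}=[W^{(k)},\vv b^{(k)}]$ contain the weights and bias of level $k$. With the activation $f$ applied to each entry, the network computes
\begin{equation}
X^{(k)}=\begin{bmatrix}Z^{(k-1)}\\ \vv e^T\end{bmatrix},\qquad
Y^{(k)}=\Theta^{(k)}X^{(k)},\qquad Z^{(k)}=f(Y^{(k)}) \label{fwd}
\end{equation}
for $k=1,\dots,l$. The loss is $\mathcal E=\frac12\|Z^{(l)}-Z^*\|_F^2$.

\subsection{Backward Propagation}

Starting from $Q^{(l)}=Z^{(l)}-Z^*$, backward propagation computes
\begin{equation}
V^{(k)}=Q^{(k)}\circ f'(Y^{(k)}),\qquad P^{(k)}=\Theta^{(k)T}V^{(k)},\qquad Q^{(k-1)}=P_w^{(k)} \label{bwd}
\end{equation}
for $k=l,\dots,1$, where $P_w^{(k)}$ is $P^{(k)}$ without its last row. The gradient at level $k$ is $G^{(k)}=V^{(k)}X^{(k)T}$. We refer to the matrices $X,Y,Z,Q,V,P$ as the \emph{signals}.

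We call $\theta$ \emph{regular} if $f$ is $C^2$ near every entry of every $Y^{(k)}$, and the ranks of all $X^{(k)}$ and $V^{(k)}$ are constant in a neighborhood of $\theta$. These ranks need not be full.

\begin{Lemma}\label{regular}
Fix any mini-batch. If $f$ is $C^2$, then the regular points form an open dense set. If $f$ is real analytic or is the ReLU $\max(0,y)$, then almost every point is regular.
\end{Lemma}

\begin{proof}
The set of regular points is open. In any nonempty open set choose a point where the sum of the ranks is largest. No rank decreases near that point, so all of them are constant there.

If the signals are analytic in $\theta$, take in each $X^{(k)}$ and $V^{(k)}$ a largest minor that is not identically zero. These minors vanish only on a null set, and off that set the ranks are constant.

For ReLU, consider the finitely many polynomial networks obtained by replacing each occurrence of $f$ by either zero or the identity. In each of them every entry of $Y^{(k)}$ is a nonzero polynomial in $\theta$, since it equals a bias when the weights vanish. Off the zero sets of these polynomials, the ReLU network coincides locally with one of the polynomial networks. The analytic case applies to each of them.
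\end{proof}

\subsection{Hessian and Elimination of the Weights}

Let a dot denote the derivative in a direction $\Delta=(\Delta\Theta^{(1)},\dots,\Delta\Theta^{(l)})$. Following Pearlmutter \cite{Pearlmutter}, we differentiate \eqref{fwd} and \eqref{bwd}. The steps without weights give
\begin{equation}
\begin{gathered}
\dot Z^{(0)}=0,\qquad \dot X^{(k)}=\begin{bmatrix}\dot Z^{(k-1)}\\0\end{bmatrix},\qquad
\dot Z^{(k)}=f'(Y^{(k)})\circ\dot Y^{(k)},\qquad \dot Q^{(l)}=\dot Z^{(l)},\\
\dot V^{(k)}=\dot Q^{(k)}\circ f'(Y^{(k)})+Q^{(k)}\circ f''(Y^{(k)})\circ\dot Y^{(k)},\qquad
\dot Q^{(k-1)}=\dot P_w^{(k)}.
\end{gathered} \label{comp}
\end{equation}
We omit the index $k$ in formulas that concern a single level. The steps with weights give
\begin{equation}
\dot Y=\Theta\dot X+\Delta\Theta\,X,\qquad \dot P=\Theta^T\dot V+\Delta\Theta^TV. \label{dense}
\end{equation}
For a given $\Delta$, equations \eqref{comp} and \eqref{dense} have exactly one solution, which is found by substitution in the order of propagation. Since $H\Delta=\dot G$, system \eqref{newton} says that on every level
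\begin{equation}
\dot VX^T+V\dot X^T=R, \label{hess}
\end{equation}
where $R$ now stands for the corresponding block of the right-hand side.

The dense matrix $\Theta$ enters only through \eqref{dense}. The next lemma shows that eliminating the unknown $\Delta\Theta$ from these equations removes $\Theta$ as well. Define the $\rho\times\rho$ matrices
\begin{equation}
K=V^+\dot V,\qquad L=X^+\dot X. \label{KL}
\end{equation}

\begin{Lemma}\label{elim}
Let $Y=\Theta X$ and $P=\Theta^TV$, and consider the equations
\begin{gather}
(\dot X-XL)\Pi_X=0,\qquad (\dot Y-YL)\Pi_X=0, \label{kerX}\\
(\dot V-VK)\Pi_V=0,\qquad (\dot P-PK)\Pi_V=0, \label{kerV}\\
\dot V^TY+V^T\dot Y=\dot P^TX+P^T\dot X. \label{compat}
\end{gather}
(i) At a regular point, the derivatives in every direction satisfy \eqref{kerX}--\eqref{compat}.

\noindent
(ii) If arbitrary matrices $\dot X,\dot Y,\dot V,\dot P$ satisfy \eqref{kerX}--\eqref{compat}, then they satisfy \eqref{dense} with
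\begin{equation}
\Delta\Theta=\Phi X^++(V^+)^T\Psi^T(I-XX^+),\qquad
\Phi=\dot Y-\Theta\dot X,\qquad \Psi=\dot P-\Theta^T\dot V. \label{update}
\end{equation}
\end{Lemma}

\begin{proof}
(i) Write $X(\epsilon)$ for the value of $X$ at $\theta+\epsilon\Delta$. Let $\vv c\in\ker X$, and choose $F$ so that the columns of $XF$ form a basis of the range of $X$. For small $\epsilon\neq0$ the matrix $[X(\epsilon)F,\ X(\epsilon)\vv c/\epsilon]$ has rank at most $\rank X(\epsilon)=\rank X$. The same bound holds for its limit $[XF,\ \dot X\vv c]$, so $\dot X\vv c$ lies in the range of $X$. Thus $\dot X\Pi_X=XX^+\dot X\Pi_X=XL\Pi_X$. Then \eqref{dense} gives
\[
\dot Y\Pi_X=\Theta\dot X\Pi_X=YL\Pi_X .
\]
The same argument applied to $V$ and $P=\Theta^TV$ proves \eqref{kerV}. Equation \eqref{compat} is the derivative of the identity $V^TY=P^TX$.

(ii) Equations \eqref{kerX} give $\Phi\Pi_X=(Y-\Theta X)L\Pi_X=0$, so $\Phi X^+X=\Phi$. Likewise \eqref{kerV} gives $\Psi V^+V=\Psi$. By \eqref{compat},
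\[
V^T\Phi=V^T\dot Y-P^T\dot X=\dot P^TX-\dot V^TY=\Psi^TX .
\]
These are the classical conditions under which $\Delta\Theta\,X=\Phi$ and $V^T\Delta\Theta=\Psi^T$ have a common solution, and \eqref{update} is the solution given by Penrose \cite{Penrose}. Indeed, $\Delta\Theta\,X=\Phi X^+X=\Phi$ and
\[
V^T\Delta\Theta=\Psi^TXX^++(\Psi V^+V)^T(I-XX^+)=\Psi^T. \qedhere
\]
\end{proof}

Equation \eqref{hess} still relates every neuron to every neuron of the previous level. The matrices $K$ and $L$ separate them.

\begin{Lemma}\label{split}
Equation \eqref{hess} holds if and only if
\begin{equation}
(I-VV^+)R(I-XX^+)=0 \label{range}
\end{equation}
and
\begin{equation}
\dot VX^+X+VL^T=R(X^+)^T,\qquad \dot XV^+V+XK^T=R^T(V^+)^T. \label{rows}
\end{equation}
\end{Lemma}

\begin{proof}
Let $E=\dot VX^T+V\dot X^T-R$. Equations \eqref{rows} say that $E(X^+)^T=0$ and $V^+E=0$, which is equivalent to $EXX^+=0$ and $VV^+E=0$. Equation \eqref{range} says that $(I-VV^+)E(I-XX^+)=0$. These three conditions together are equivalent to $E=0$.
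\end{proof}

We call equations \eqref{comp}, \eqref{KL}--\eqref{compat} and \eqref{rows}, taken over all levels, the \emph{reduced system}. Its unknowns are the dotted matrices and the matrices $K$ and $L$. Its coefficients depend only on the signals.

\subsection{Newton Update}

We call a linear system \emph{bordered} if it has the form
\begin{equation}
A_i\vv u_i+B_i\kappa=\vv g_i\quad\text{for all } i,\qquad \sum_iC_i\vv u_i+D\kappa=0, \label{border}
\end{equation}
with the following structure.
\begin{itemize}
\item The index $i$ runs over $O(m)$ neurons on each of the levels $0,\dots,l$. Each $A_i$ has $O(\rho)$ rows and columns.
\item The vector $\kappa$ and the last group of equations each consist of $l$ blocks of size $O(\rho^2)$, and $D$ is block diagonal.
\item The matrices $B_i$ and $C_i$ have $O(\rho^2)$ nonzero entries. For a neuron on level $k$ these lie in blocks $k$ and $k+1$.
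\end{itemize}
Such a system can be solved by a Schur complement. We arrange the computation so that the matrices $A_i$ may be singular or rectangular.

\begin{Lemma}\label{solve}
In $O(l(m\rho^4+\rho^6))$ operations we can solve a bordered system or establish that it has no solution.
\end{Lemma}

\begin{proof}
Let $N_i=I-A_iA_i^+$, define
\[
\vv u_i(\kappa,\mu)=A_i^+(\vv g_i-B_i\kappa)+\Pi_{A_i}C_i^T\mu,
\]
and consider the following system for $\kappa$ and an auxiliary vector $\mu$:
\begin{equation}
\sum_iB_i^TN_i(B_i\kappa-\vv g_i)=0,\qquad \sum_iC_i\vv u_i(\kappa,\mu)+D\kappa=0. \label{core}
\end{equation}

Suppose that \eqref{border} has a solution $\vv u_i^*,\kappa^*$. Then $N_i(B_i\kappa^*-\vv g_i)=0$ and $\vv u_i^*=A_i^+(\vv g_i-B_i\kappa^*)+\Pi_{A_i}\vv u_i^*$. Let $C$ be the block row with blocks $C_i\Pi_{A_i}$. The vector $\sum_iC_i\Pi_{A_i}\vv u_i^*$ lies in the range of $C$, which is also the range of $CC^T=\sum_iC_i\Pi_{A_i}C_i^T$. Hence \eqref{core} has a solution with $\kappa=\kappa^*$.

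Under the same supposition, let $\kappa,\mu$ be any solution of \eqref{core}. Its first equation says that $\kappa$ minimizes $\sum_i\|N_i(B_i\kappa-\vv g_i)\|^2$. The minimum is zero, so every term vanishes and $A_i\vv u_i(\kappa,\mu)+B_i\kappa=\vv g_i$. Thus $\vv u_i(\kappa,\mu),\kappa$ solve \eqref{border}. It is therefore enough to solve \eqref{core} and test the result in \eqref{border}. If either step fails, there is no solution.

Each $A_i^+$ costs $O(\rho^3)$. A neuron contributes the products $B_i^TN_iB_i$, $C_iA_i^+B_i$ and $C_i\Pi_{A_i}C_i^T$ to the matrix of \eqref{core}. Each is accumulated in $O(\rho^4)$ operations by running over the pairs of nonzero entries of its outer factors. Forming \eqref{core} therefore costs $O(lm\rho^4)$, and recovering and testing the $\vv u_i$ costs no more.

Grouped by level, \eqref{core} is block tridiagonal with blocks of size $O(\rho^2)$. We eliminate the blocks of unknowns in order, starting with block row $1$ as the remainder. At step $k$, only the remainder and block row $k+1$ contain block $k$. We bring them to echelon form in $O(\rho^6)$ operations, set aside the rows with a pivot in block $k$, and discard zero rows. The new remainder consists of $O(\rho^2)$ equations in blocks $k+1$ and $k+2$. Back substitution, with free variables set to zero, completes the solution in $O(l\rho^6)$ operations in total.
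\end{proof}

\begin{Theorem}\label{fnn}
Let $\theta$ be a regular point of the network \eqref{fwd}, and let $R$ be arbitrary. Then we can solve $H\Delta=R$, or establish that there is no solution, in $O(l(m^2r+mr^4+r^6))$ operations. Each computed $\Delta\Theta^{(k)}$ has rank at most $2r$. After forward and backward propagation the weights are used only once, when each $\Theta^{(k)}$ and its transpose are multiplied by $r$ vectors.
\end{Theorem}

\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item Compute the signals and test \eqref{range} on every level.
\item Solve the reduced system.
\item Compute $\Delta\Theta$ on every level from \eqref{update}.
\end{enumerate}
If $H\Delta=R$ has a solution, then by Lemmas \ref{elim}(i) and \ref{split} the test succeeds and the derivatives in that direction solve the reduced system. Conversely, suppose that the first two steps succeed. By Lemma \ref{elim}(ii) the dotted matrices satisfy \eqref{comp} and \eqref{dense} for the computed $\Delta$. By uniqueness they are the derivatives in this direction, and Lemma \ref{split} gives $H\Delta=R$.

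We now check that the reduced system is bordered. Let block $k$ of $\kappa$ hold $K^{(k)}$ and $L^{(k)}$. To neuron $i$ of level $k$ assign row $i$ of each of the matrices
\[
\dot Y^{(k)},\quad \dot Z^{(k)},\quad \dot Q^{(k)},\quad \dot V^{(k)},\quad \dot X^{(k+1)},\quad \dot P^{(k+1)}
\]
that is defined. The last rows of $\dot X^{(k+1)}$ and $\dot P^{(k+1)}$ form one extra neuron on level $k$. Introduce the products $XL$, $YL$, $VK$, $PK$, $VL^T$ and $XK^T$ as further unknowns, and assign their rows to the same neurons as the rows of their first factors. The equation that defines one such row has at most $\rho^2$ nonzero coefficients on $\kappa$. These coefficients form $B_i$.

Equations \eqref{comp}, \eqref{kerX}, \eqref{kerV} and \eqref{rows} now act on the unknown matrices only component-wise or by multiplication from the right. Each of their rows therefore involves a single neuron. The remaining equations are \eqref{KL} and \eqref{compat}, and there are $3\rho^2$ of them per level. A neuron contributes to them a bounded number of outer products of a known and an unknown vector of length $\rho$. Hence $C_i$ has $O(\rho^2)$ nonzero entries. For a neuron on level $k$, both $B_i$ and $C_i$ involve only levels $k$ and $k+1$.

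Lemma \ref{solve} thus applies to the second step. On each level the pseudo-inverses and projectors cost $O(m\rho^2)$, while the propagation and all products with $R$ and $\Theta$ cost $O(m^2\rho)$. Formula \eqref{update} is evaluated within the same bounds. It is a sum of two matrices of rank at most $\rho$, and it uses the weights only in $\Theta\dot X$ and $\Theta^T\dot V$.
\end{proof}

These are the same products with the weights that a Hessian-vector product requires. Here they come at the end, and they can be done for all levels in parallel.

\begin{Corollary}\label{exist}
Let $f$ be real analytic or ReLU, and fix any mini-batch. Then for almost every $\theta$ the system $H\Delta=-G$ has a solution, and the algorithm of Theorem \ref{fnn} finds one.
\end{Corollary}

\begin{proof}
By Lemma \ref{regular} only existence remains to be shown. Suppose first that $\mathcal E$ is analytic. Then $H$ has constant rank near almost every $\theta$. We use the classical fact that the level sets of the gradient are then flat \cite{HN}, and recall its proof.

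By the constant rank theorem, the gradient maps a neighborhood of $\theta$ onto a manifold whose tangent space at $G(\theta')$ is the range of $H(\theta')$. The level set through $\theta$ is a manifold with tangent spaces $\ker H(\theta')$. Along this level set the range of $H$ is constant, and by symmetry so is its kernel. Hence the level set coincides with $\theta+\ker H(\theta)$ near $\theta$.

For $\xi\in\ker H(\theta)$, the function $\epsilon\mapsto\mathcal E(\theta+\epsilon\xi)$ therefore has constant slope $\langle G(\theta),\xi\rangle$ near zero, and by analyticity on the whole line. Since $\mathcal E\ge0$, the slope is zero. Thus $G$ is orthogonal to $\ker H$ and lies in the range of $H$. For ReLU we apply this argument to each polynomial network in the proof of Lemma \ref{regular}.
\end{proof}

\begin{Corollary}\label{minnorm}
Let $\theta$ be regular and let $H\Delta=-G$ be solvable. Suppose that every $G^{(k)}$ has the largest rank allowed by $\rho$ and its dimensions. Then $-H^+G$ can be computed in low rank factored form from the signals alone, in $O(l(m\rho^4+\rho^6))$ operations.
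\end{Corollary}

\begin{proof}
For $R=-VX^T$ condition \eqref{range} holds, and the right-hand sides of \eqref{rows} are $-VX^+X$ and $-XV^+V$. Given any solution $\Delta$, formula \eqref{update} applied to its derivatives returns another solution, with blocks $\Delta\Theta-(I-VV^+)\Delta\Theta(I-XX^+)$. This is an orthogonal projection of $\Delta$. Hence $-H^+G$ is obtained by minimizing the norm of \eqref{update} over the solutions of the reduced system. On each level one of three cases holds.

If $\rank VX^T=\rho$, then $X^+X=V^+V=I$, and \eqref{rows} shows that the columns of $\dot X$ and $\dot V$ lie in the ranges of $X$ and $V$. Thus
\begin{equation}
\dot X=XL,\qquad \dot V=VK,\qquad \Phi=\dot Y-YL,\qquad \Psi=\dot P-PK. \label{mix}
\end{equation}
The two terms of \eqref{update} are orthogonal, so with $M=X^+\Psi$ we have
\[
\|\Delta\Theta\|_F^2=\|\Phi X^+\|_F^2+\|(\Psi-XM)V^+\|_F^2 .
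\]
If $VX^T$ has full column rank, then $XX^+=I$. In this case $\Phi=\dot Y-YL$ and $\Delta\Theta=\Phi X^+$. If $VX^T$ has full row rank, then $VV^+=I$. In this case $\Psi=\dot P-PK$ and $\Delta\Theta^T=\Delta\Theta^TVV^+=\Psi V^+$. In none of the cases does $\Theta$ appear.

Add to the unknowns those of the matrices $\Phi$, $\Psi$, $\Psi-XM$ and $M$ that were used, together with their defining equations. With $M$ placed in $\kappa$, the system remains bordered. Splitting the Frobenius norms by rows gives $\|\Delta\|^2=\sum_i\vv u_i^T\Gamma_i\vv u_i$ with positive semidefinite $\Gamma_i$. The minimizers are characterized by \eqref{border} and the Lagrange conditions
\[
\Gamma_i\vv u_i+A_i^T\nu_i+C_i^T\eta=0\quad\text{for all }i,\qquad \sum_iB_i^T\nu_i+D^T\eta=0.
\]
Together these form a bordered system in $(\vv u_i,\nu_i)$ and $(\kappa,\eta)$, and Lemma \ref{solve} applies.
\end{proof}

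Equation \eqref{mix} also describes what a Newton update does. To first order, on a level whose gradient has rank $\rho$, it replaces each input vector by a linear combination of the input vectors already present in the mini-batch.

\section{Recurrent Neural Network (RNN)}

We take the network of \cite{Naumov}, in which each level receives its own output from the previous time step. Now $\rho=rt$, and a column of a signal matrix corresponds to a sample $p$ and a time step $s$.

\subsection{Forward Propagation}

Let $S$ be the $\rho\times\rho$ shift matrix for which column $(p,s)$ of $ZS$ is column $(p,s-1)$ of $Z$, or zero if $s=1$. With feedback matrix $U^{(k)}$, put $\Theta^{(k)}=[W^{(k)},U^{(k)},\vv b^{(k)}]$ and
\begin{equation}
X^{(k)}=\begin{bmatrix}Z^{(k-1)}\\ Z^{(k)}S\\ \vv e^T\end{bmatrix},\qquad
Y^{(k)}=\Theta^{(k)}X^{(k)},\qquad Z^{(k)}=f(Y^{(k)}). \label{fwdrnn}
\end{equation}
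The columns are computed in order of increasing time. The loss is $\mathcal E=\frac12\|(Z^{(l)}-Z^*)\Omega\|_F^2$, where the diagonal zero-one matrix $\Omega$ selects the time steps that have targets.

\subsection{Backward Propagation (Through Time)}

Split $P^{(k)}=\Theta^{(k)T}V^{(k)}$ into the row blocks $P_w^{(k)}$, $P_u^{(k)}$ and $P_b^{(k)}$, and set $P_w^{(l+1)}=(Z^{(l)}-Z^*)\Omega$. The errors are given by
\begin{equation}
Q^{(k)}=P_w^{(k+1)}+P_u^{(k)}S^T,\qquad V^{(k)}=Q^{(k)}\circ f'(Y^{(k)}) \label{bwdrnn}
\end{equation}
for $k=l,\dots,1$, in order of decreasing time. The gradient is again $G^{(k)}=V^{(k)}X^{(k)T}$. Regular points are defined as before, and Lemma \ref{regular} holds with the same proof.

\subsection{Newton Update (Through Time)}

\begin{Theorem}\label{rnn}
Let $\theta$ be a regular point of the network \eqref{fwdrnn}, and let $H$ be the Hessian with respect to all weights, feedback and biases. Then for every $R$ we can solve $H\Delta=R$, or establish that there is no solution, within the bound \eqref{cost} with $\rho=rt$. Each computed matrix $[\Delta W^{(k)},\Delta U^{(k)},\Delta\vv b^{(k)}]$ has rank at most $2rt$. After propagation, each $\Theta^{(k)}$ and its transpose are multiplied by $rt$ vectors. Corollaries \ref{exist} and \ref{minnorm} also hold for this network.
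\end{Theorem}

\begin{proof}
Differentiating \eqref{fwdrnn} and \eqref{bwdrnn} gives \eqref{comp} and \eqref{dense}, except that the equations for $\dot X$ and $\dot Q$ become
\[
\dot X^{(k)}=\begin{bmatrix}\dot Z^{(k-1)}\\ \dot Z^{(k)}S\\0\end{bmatrix},\qquad
\dot Q^{(k)}=\dot P_w^{(k+1)}+\dot P_u^{(k)}S^T,\qquad \dot P_w^{(l+1)}=\dot Z^{(l)}\Omega .
\]
For a given $\Delta$ the solution is still unique, because it is found column by column in the order of propagation. Lemmas \ref{elim} and \ref{split} use only \eqref{sig} and regularity. The three steps of Theorem \ref{fnn} are therefore correct for the same reasons.

Assign row $i$ of the first block of $\dot X^{(k)}$ and $\dot P^{(k)}$ to neuron $i$ of level $k-1$, and row $i$ of the second block to neuron $i$ of level $k$. Assign all other rows as before. The matrices $S$, $S^T$ and $\Omega$ act from the right, so each row of the new equations involves a single neuron. A neuron on level $k$ still meets only blocks $k$ and $k+1$. The reduced system is thus bordered, and the operation count is unchanged. The proof of Corollary \ref{exist} uses only Lemma \ref{regular} and analytic nonnegative losses. The proof of Corollary \ref{minnorm} uses only \eqref{sig} and the bordered form. Both apply without change.
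\end{proof}

\section{Other Neural Networks}

The argument needs only that the neurons interact through trainable matrices and a few sums. We state this in a form modeled on the tensor programs of Yang \cite{Yang}. A \emph{program} is a list of $q$ instructions, each of which creates a vector of length at most $m$ in one of three ways.
\begin{enumerate}
\item It multiplies an earlier vector by a matrix $\Theta$, all of whose entries are free parameters. A matrix may be used many times.
\item It sets $z_i=\phi_i(x_i,y_i)$ for at most two earlier vectors, where $\phi_i$ is $C^2$ on an open domain. This includes constant vectors.
\item It fills a vector with the sum of the entries of an earlier vector.
\end{enumerate}
The last vector has length one and is the loss. A bias or gain is a matrix with one column applied to the constant $1$. LSTM and GRU cells, residual connections, layer and batch normalization, attention with a fixed number of heads, and the cross-entropy loss can all be written with $q$ independent of the width.

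For each $\Theta$, let the columns of $X$ be the vectors that it multiplies, and let the columns of $V$ be the derivatives of the loss with respect to the results. Then \eqref{sig} holds. A point is regular if all these matrices have locally constant rank. As in Lemma \ref{regular}, such points are open and dense in the domain of the program.

\begin{Theorem}\label{general}
Suppose that a program is evaluated in $\mathcal C$ operations. At a regular point we can solve $H\Delta=R$, or establish that there is no solution, in $O(\mathcal C+mq^4+q^6)$ operations.
\end{Theorem}

\begin{proof}
Backward propagation adds one product with $\Theta^T$ for each product with $\Theta$. It also adds $O(q)$ instructions that are component-wise or of the third kind. Differentiate all forward and backward instructions. For a given $\Delta$ the resulting equations have a unique solution by substitution. For each $\Theta$, test \eqref{range} and replace \eqref{dense} and \eqref{hess} by \eqref{KL}--\eqref{compat} and \eqref{rows}. As in Theorem \ref{fnn}, Lemmas \ref{elim} and \ref{split} show that it suffices to solve this system and apply \eqref{update}.

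Let $\vv u_i$ contain entry $i$ of every dotted vector and row $i$ of every auxiliary product from the proof of Theorem \ref{fnn}. Let $\kappa$ contain all matrices $K$ and $L$, and one derivative of a sum for each instruction of the third kind. If $\Theta$ is used $\rho_\Theta$ times, then $\sum_\Theta\rho_\Theta\le q$ and $\sum_\Theta\rho_\Theta^2\le q^2$. The system is therefore bordered with $l=1$ and $q$ in place of $\rho$. It is solved in $O(mq^4+q^6)$ operations by Lemma \ref{solve}. The products with $R$ and $\Theta$ and the assembly of $\Delta$ cost $O(\mathcal C+mq^2)$.
\end{proof}

\section{Diagonal Blocks, Damping and Irregular Points}

In \eqref{dense} the unknown $\Delta\Theta$ absorbs the dense terms. This is no longer possible if $\Theta$ is held fixed or if the size of $\Delta\Theta$ is penalized. We show that the difference is not a weakness of our method.

Let $m\ge4$ and let $W$ be an $m\times m$ matrix with independent standard Gaussian entries. An algorithm may request products $W\vv u$ or $W^T\vv u$. It may be adaptive and randomized, and all other computation is free. Gaussian conditioning is a standard way to prove lower bounds in such models, see for example \cite{Braverman}. Fix nonzero vectors $\vv z,\vv c\in\mathbb R^m$ and put $\vv v=W\vv z-\vv c$.

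\begin{Lemma}\label{gauss}
An algorithm that requests at most $m-4$ products has probability zero of finding a pair $(\vv a,\vv d)\ne(0,0)$ with
\begin{equation}
W\vv a\in\spn(\vv v,\vv d),\qquad W^T\vv d\in\spn(\vv z,\vv a). \label{pair}
\end{equation}
\end{Lemma}

\begin{proof}
Add the requests $W\vv z$ and $W^T\vv v$ at the start, and $W\vv a$ and $W^T\vv d$ at the end. There are now at most $m$ requests. Let $\mathcal A_j$ and $\mathcal D_j$ be the spans of the vectors multiplied by $W$ and by $W^T$ in the first $j$ requests. We skip requests that do not enlarge these spans.

Given the first $j-1$ answers, the block of $W$ that maps $\mathcal A_{j-1}^\perp$ to $\mathcal D_{j-1}^\perp$ is still standard Gaussian. This follows by induction, since in suitable orthonormal bases a request reveals just one column or row of the block. If request $j$ is $W\vv u$, then almost surely
\begin{equation}
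W\vv u\notin W\mathcal A_{j-1}+\mathcal D_{j-1}. \label{fresh}
\end{equation}
Indeed, the subspace on the right is known and has dimension at most $j-1<m$. A unit vector $\vv n$ orthogonal to it lies in $\mathcal D_{j-1}^\perp$, so $\vv n^TW\vv u$ is a nondegenerate Gaussian. In the same way, a request $W^T\vv u$ almost surely gives a vector outside $W^T\mathcal D_{j-1}+\mathcal A_{j-1}$.

Suppose that the pair satisfies \eqref{pair}, and take the least $j\ge2$ for which it lies in $\mathcal A_j\times\mathcal D_j$. Assume that $j>2$ and that request $j$ is $W\vv u$. Then $\vv d\in\mathcal D_{j-1}$ and $\vv a\in\alpha\vv u+\mathcal A_{j-1}$ with $\alpha\neq0$. By \eqref{pair} we have $W\vv a\in\mathcal D_{j-1}$, which contradicts \eqref{fresh}. The other kind of request is symmetric.

Hence $j=2$, so $\vv a$ is a multiple of $\vv z$ and $\vv d$ is a multiple of $\vv v$. Almost surely $W\vv z$ and $\vv c$ are linearly independent, and so $W\vv z\notin\spn(\vv v)$. The second request gives $W^T\vv v\notin\spn(\vv z)$. Now \eqref{pair} forces $\vv a=\vv d=0$.
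\end{proof}

\begin{Theorem}\label{lower}
For each problem below there is an FNN of width $m$ with $f(y)=y$, $W^{(2)}=W$ and all other data fixed, such that the problem almost surely has a solution, but an algorithm that requests at most $m-4$ products finds one with probability zero.
\begin{enumerate}
\item[(a)] The block system $H_w^{(1)}\Delta W^{(1)}=-G_w^{(1)}$, formed by the Hessian and gradient with respect to $W^{(1)}$ alone, at a regular point with $r=1$.
\item[(b)] The damped system $(H+\lambda I)\Delta=-G$ for any fixed $\lambda>0$, at a regular point with $r=1$.
\item[(c)] The system $H\Delta=R$ for a fixed $R$, at a point that is not regular, with $r=2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For (a) and (b) take two levels, the scalar input $1$, the target $\vv c$, the weights $W^{(1)}=\vv z$ and $W^{(2)}=W$, and zero biases. The errors are $\vv v$ and $\vv p=W^T\vv v$. Almost surely $W$ is invertible and both errors are nonzero, so the point is regular.

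In (a) the system is $W^TW\vv a=-W^T\vv v$ with $\vv a=\Delta W^{(1)}$. Its solution satisfies $W\vv a=-\vv v$, so $(\vv a,0)$ is a nonzero pair as in \eqref{pair}.

In (b), $\det(H+\lambda I)$ is a polynomial in $W$. It is positive when $\vv v=0$, because the loss is then minimal. So the system is almost surely nonsingular. Put $\vv a=\Delta W^{(1)}+\Delta\vv b^{(1)}$ and $\vv d=\Delta\vv b^{(2)}$. The equations for $\vv b^{(2)}$, for $W$ and for the first level give, in turn,
\[
\dot{\vv v}+\vv v=-\lambda\vv d,\qquad \Delta W=\vv d\vv z^T-\lambda^{-1}\vv v\vv a^T,\qquad
\dot{\vv p}+\vv p=-\tfrac{\lambda}{2}\vv a .
\]
On the other hand, \eqref{dense} gives
\[
\dot{\vv v}=W\vv a+\Delta W\vv z+\vv d,\qquad
\dot{\vv p}+\vv p=W^T(\dot{\vv v}+\vv v)+\Delta W^T\vv v .
\]
Substituting the first three equations into the last two yields \eqref{pair}. If $\vv a=\vv d=0$, then $\Delta W=0$ and $\dot{\vv v}=0$, so $\vv v=0$. The pair is thus almost surely nonzero.

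For (c) take three levels with scalar input and output, and the two samples $(1,1)$ and $(-1,-1)$. Let $W^{(2)}=W$ and let all other parameters be zero. Then
\[
\mathcal E(\theta+\Delta)=1-2\,\Delta W^{(3)}\,W\,\Delta W^{(1)}+(\Delta b^{(3)})^2+O(\|\Delta\|^3).
\]
The point is not regular, because any change of $W^{(1)}$ raises the rank of $X^{(2)}$. Let $R$ equal $-2\vv c^T$ in the position of $W^{(3)}$ and zero elsewhere. The system is solvable when $W$ is invertible, and every solution has $W\Delta W^{(1)}=\vv c$. Then $\vv a=\Delta W^{(1)}-\vv z$ satisfies $W\vv a=-\vv v$, so $(\vv a,0)$ is again a nonzero pair as in \eqref{pair}.

In all three cases Lemma \ref{gauss} completes the proof.
\end{proof}

On the network used in (a) and (b), Theorem \ref{fnn} solves $H\Delta=R$ for every $R$ in the range of $H$ with four products, including the two needed for propagation.

\section{Conclusion}

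We have shown that the factorization behind the rank-$rt$ gradient also makes the exact Hessian easy to solve with. At generic parameters the weights drop out of the Newton system, and the remaining work is linear in the width. When $(rt)^3\le m$, a Newton update of an FNN or RNN costs a constant multiple of backward propagation. The blocks that couple different levels are what make this possible: a single diagonal block can require almost as many products as reading the whole weight matrix.

These results concern exact solutions in exact arithmetic. We have not studied rounding errors, and an undamped update need not be a descent direction. It remains open how far the dependence on $rt$ in \eqref{cost} can be reduced, and whether some safeguard for Newton's method can guarantee descent at the same cost.

\end{document}
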